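# Length-Free Similarity Learning for Time Series Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time series are usually compared by dynamic time warping (DTW), and the metric that DTW applies to their frames can be learned from labeled data. Changing this metric also changes the optimal alignment. However, existing guarantees either freeze the alignment or deteriorate with the length $T$ of the series. In this paper, we determine how many examples are needed when the alignment follows the learned metric. Let $\rho$ be the Frobenius norm of the metric divided by the margin. Under any fixed slope constraint, the answer is $\rho^2\min\{\sqrt{\log T},\rho^2\}$ up to powers of $\log\rho$, with no dependence on the dimension. For series of unrestricted length, the sample complexity is therefore finite, and it is exactly of order $\rho^4$. The lower bound holds for every learning algorithm. Without a slope constraint, no length-free guarantee exists.

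## 1 Introduction

Recordings of speech, gestures or physiological signals rarely unfold at the same speed, so they must be aligned before they are compared. DTW selects the best alignment for a given metric between frames. For multivariate series this metric decides which features matter, and it is natural to learn it.

Nicolae, Gaussier, Habrard and Sebban [19] gave a generalization bound for this task. They learn a bilinear metric $M$ and classify a series by its DTW similarities to a set of landmarks. Their analysis uses the linearity of the similarity in $M$, which holds as long as the alignments are kept fixed. When the alignments are computed under $M$, the similarity is a maximum of exponentially many linear functions. The learner can then overfit by changing which frames are compared, and longer series give it more ways to do so.

In this paper, we measure the statistical cost of this freedom. For metrics of Frobenius norm at most $R$ and a margin $\gamma$, put $\rho=R/\gamma$. The table gives the worst-case number of examples, up to factors logarithmic in its entries.

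| Alignment | Sample complexity |
|---|---|
| Frozen | $\rho^2$ |
| **Optimized, bounded slope** | $\boldsymbol{\rho^2\min\{\sqrt{\log T},\ \rho^2\}}$ |
| Optimized, unconstrained | $\rho^2\log T$ |

The first row is the classical result for linear classifiers, and the last follows from ideas of multiple-instance learning. The middle row is our main result (Theorem 10). It shows that the slope constraints introduced to prevent pathological warping also change what can be learned. They reduce the cost of length from $\log T$ to $\sqrt{\log T}$, and they cap it altogether. The optimal generalization rate that holds for all lengths is $m^{-1/4}$ in the number $m$ of examples.

Section 2 reviews earlier work, and Section 3 defines the learning problem. We prove the upper bounds in Section 4 and the lower bounds in Section 5. The lemmas are proved in the appendix.

## 2 Related Work

**Dynamic time warping** is commonly run with a restricted set of alignments. The local constraints of Itakura [13] and of Sakoe and Chiba [22] limit how much one series may be stretched relative to the other. We use a constraint of this kind.

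**Metric learning** for time series has been studied with known alignments [12] and with triplet constraints [17]. The bound of [19] applies to fixed alignments and grows with the dimension.

**Generalization with optimized alignments** can be approached in two known ways. Combinatorial bounds, such as those for tuning sequence alignment [6], grow with the number of parameters and with the length. Norm-based bounds for multiple-instance learning [21] and structured prediction [18] avoid the dimension, but pay a logarithm of the number of local scores. Applied to the $T^2$ pairs of frames, these methods require at least $\rho^2\log T$ examples, with or without a slope constraint.

**Good similarity functions** were developed by Balcan, Blum and Srebro [5] to give guarantees for similarities that are not kernels. Their criterion is the hinge loss of a label-weighted average of similarities to landmarks. It was used as a learning objective in [7] for vectors and in [19] for time series.

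**Proof techniques.** Our upper bound adapts the stopping projections of Cuculescu [11]. Our lower bound adapts Oliveira's coupling of Kac's random walk [20]. It also uses the sum-check protocol [15, 1], in the folding form of [9] and run on additive shares as in [8]. Interactive proofs were encoded in sequence alignment in [3, 10], and cyclic shifts appear in the alignment lower bounds of [4, 2]. We need an encoding that keeps a constant normalized score and a bounded slope over many rounds, and we construct it in full.

## 3 Similarity Learning with Optimized Alignments

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathcal F}$ for the Frobenius norm, and $[t]=\{1,\dots,t\}$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

### 3.1 Bilinear Similarity under a Slope Constraint

A time series is a sequence $A=(a_1,\dots,a_{t_A})$ of unit vectors of $\mathbb R^d$, called frames. An *alignment* $Y$ of $A$ and $B$ is a sequence of cells $(i,j)$ from $(1,1)$ to $(t_A,t_B)$, with steps $(1,0)$, $(0,1)$ and $(1,1)$. Its number of cells satisfies $\max(t_A,t_B)\le |Y|<t_A+t_B$.

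The alignment has *slope at most $s$* if every frame of either series occurs in at most $s$ cells. Let $\mathcal Y_s$ be the set of these alignments. The value $s=\infty$ gives unconstrained DTW. For $M\in\mathbb R^{d\times d}$, define

$$K_M(A,B)=\max_{Y\in\mathcal Y_s}\ \frac1{|Y|}\sum_{(i,j)\in Y}a_i^\top Mb_j ,$$

with the convention that an empty maximum is $0$. This is the normalized score of [19], maximized over alignments. It can be computed in polynomial time by a dynamic program that tracks the path length and the multiplicities of the two current frames.

### 3.2 Learning the Similarity

Fix landmarks $B_1,\dots,B_n$ and weights $\alpha$ with $\|\alpha\|_1\le1$. The classifier is the sign of

$$f_{M,\alpha}(A)=\sum_{j=1}^n\alpha_jK_M(A,B_j).$$

For a distribution $\mathcal P$ of series $A$ with labels $l=\pm1$, the risk is

$$\mathcal E_{\mathcal P}(M,\alpha)=\mathbb E\,[1-l\,f_{M,\alpha}(A)/\gamma]_+ .$$

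Its empirical version on an i.i.d. sample $\mathcal S$ of size $m$ is $\hat{\mathcal E}_{\mathcal S}(M,\alpha)$. When $\alpha_j$ is the label of $B_j$ divided by $n$, this is the goodness criterion of [19].

**Definition 1 (Sample complexity).** Let $\mathfrak m_s(\rho,T)$ be the least $m$ with the following property. For every dimension and every choice of landmarks and weights, some learner reaches expected classification error at most $1/5$ from $m$ examples, for every $\mathcal P$ such that $\mathcal E_{\mathcal P}(M,\alpha)=0$ for some $M$ with $\|M\|_{\mathcal F}\le\rho\gamma$. All series, including the landmarks, have length at most $T$. The learner may output any classifier. The value $T=\infty$ allows all finite lengths.

## 4 Theoretical Guarantees

The sensitivity of the similarity to the metric is measured by the seminorm

$$\|M\|_{A,B}=\max_{Y\in\mathcal Y_s}\ \frac1{|Y|}\Big|\sum_{(i,j)\in Y}a_i^\top Mb_j\Big| .$$

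Indeed,

$$|K_M(A,B)-K_{M'}(A,B)|\le\|M-M'\|_{A,B}\le\|M-M'\|_{\mathcal F}. \tag{1}$$

Let $G$ be a $d\times d$ matrix of independent standard Gaussians. Bounding an average by its largest term gives

$$\mathbb E\|G\|_{A,B}^2\le\mathbb E\max_{i,j}(a_i^\top Gb_j)^2\le C\log T \tag{2}$$

for series of length at most $T\ge2$. The key lemma replaces this logarithm by its square root.

**Lemma 2 (Gaussian width of alignments).** For series of length at most $T\ge 2$,
$$\mathbb E\|G\|_{A,B}^2\le Cs\sqrt{\log T}.$$

The next lemma shows that, at a fixed accuracy, only a few directions of each series matter.

**Lemma 3 (Principal directions).** Let $k\ge1$, and let $P$ project onto the $\min(k,d)$ leading eigenvectors of $\sum_ia_ia_i^\top$. Then
$$\|M\|_{A,B}\le\Big(\frac s{t_B}\sum_j\|PMb_j\|^2\Big)^{1/2}+\sqrt{\frac sk}\,\|M\|_{\mathcal F}.$$

These two lemmas give the two regimes of the bound.

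**Theorem 4 (Generalization bound).** Let $m\ge2$ and $s<\infty$, and let all series have length at most $T\in[2,\infty]$. Fix $\alpha$. With probability at least $1-\delta$, every $M$ with $\|M\|_{\mathcal F}\le R$ satisfies

$$|\mathcal E_{\mathcal P}(M,\alpha)-\hat{\mathcal E}_{\mathcal S}(M,\alpha)|\le\frac{CR}{\gamma}\left(\sqrt s\,\min\Big\{\frac{(\log T)^{1/4}\log m}{\sqrt m},\ \frac1{m^{1/4}}\Big\}+\sqrt{\frac{\log(2/\delta)}m}\right).$$

With $\log(2n/\delta)$ in place of $\log(2/\delta)$, the bound holds simultaneously for all $\|\alpha\|_1\le1$.

*Proof.* We use two standard results. The dual Sudakov inequality [14, Section 3.3] states that, for any seminorm $p$, the Frobenius ball of radius $R$ contains an $\epsilon$-net for $p$ whose size has logarithm at most $CR^2\,\mathbb E[p(G)^2]/\epsilon^2$. Dudley's bound [23] states that a class of functions bounded by $R$, with empirical $L_2$ covering numbers $\mathcal N(\epsilon)$, has Rademacher complexity at most

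$$4\beta+\frac{12}{\sqrt m}\int_\beta^R\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\qquad(0<\beta\le R).$$

Fix the sample $A_1,\dots,A_m$ and one landmark $B$. Consider the class of functions $K_M(\cdot,B)$ with $\|M\|_{\mathcal F}\le R$.

First take $p(M)^2=\frac1m\sum_i\|M\|_{A_i,B}^2$. By (1) and Lemma 2,
$$\log\mathcal N(\epsilon)\le CsR^2\sqrt{\log T}/\epsilon^2 .$$
With $\beta=R/\sqrt m$, the Rademacher complexity is at most $CR\sqrt s\,(\log T)^{1/4}\log m/\sqrt m$.

Next, for $\epsilon\le R$, put $k=\lceil16sR^2/\epsilon^2\rceil$. Let $P_i$ be the projection of Lemma 3 for $A_i$, and take
$$p(M)^2=\frac s{m\,t_B}\sum_{i,j}\|P_iMb_j\|^2 .$$
Then $\mathbb E[p(G)^2]\le sk$. The empirical distance between $K_M$ and $K_{M'}$ is at most $p(M-M')+\epsilon/2$. Hence
$$\log\mathcal N(\epsilon)\le Cs^2R^4/\epsilon^4 .$$
With $\beta=R\min\{1,\sqrt s\,m^{-1/4}\}$, the Rademacher complexity is at most $CR\sqrt s\,m^{-1/4}$.

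By subadditivity, both bounds hold for the class of the $f_{M,\alpha}$ with $\alpha$ fixed. If $\alpha$ varies, the Rademacher supremum is a maximum of $2n$ single-landmark suprema. Each changes by at most $2R/m$ when one sign is flipped, so taking the maximum adds at most $R\sqrt{2\log(2n)/m}$.

Finally, the loss is $1/\gamma$-Lipschitz in $f_{M,\alpha}$ and ranges over an interval of length at most $2R/\gamma$. Symmetrization, contraction and McDiarmid's inequality give the result. ∎

The second statement covers learning the metric and the linear separator on the same sample. The proof also applies when $\mathcal Y_s$ is restricted further, for instance by a band. It applies as well to normalization by $t_A+t_B$, for which the maximizer is the usual DTW path.

The theorem extends to the Mahalanobis cost $(a_i-b_j)^\top M(a_i-b_j)$. The cross terms are handled as above. The remaining terms add the seminorm $\big(\frac s{t_A}\sum_i(a_i^\top Ma_i)^2\big)^{1/2}$ and its analogue for $B$, each with Gaussian second moment at most $s$.

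The risk is not convex in $M$. Nevertheless, a global near-optimum can be found by a search whose size depends on neither $T$ nor $d$.

**Corollary 5 (Global optimization).** Let $\rho=R/\gamma\ge1$ and $0<\epsilon<1$. From $m=O(s^2\rho^4/\epsilon^4+\rho^2\log(2n/\delta)/\epsilon^2)$ examples, one can build a list of $\exp(\mathrm{poly}(m,n))$ metrics with the following property. With probability $1-\delta$, minimizing $\hat{\mathcal E}_{\mathcal S}$ over this list and over $\alpha$ gives a risk within $\epsilon$ of the minimum over all $\|M\|_{\mathcal F}\le R$ and $\|\alpha\|_1\le1$.

*Proof.* Choose $m$ so that the deviation in Theorem 4 is at most $\epsilon/4$, and put $k=\lceil64s\rho^2/\epsilon^2\rceil$. Let $\Pi$ project onto the span of the $k$ leading eigenvectors of every training series and landmark. Write
$$M-\Pi M\Pi=(I-\Pi)M+\Pi M(I-\Pi).$$
Apply Lemma 3 to the first term, and its transpose to the second. Replacing $M$ by $\Pi M\Pi$ then changes each training similarity by at most $2R\sqrt{s/k}\le\epsilon\gamma/4$. It suffices to list an $\epsilon\gamma/4$-net of these matrices, which form a ball of dimension at most $(m+n)^2k^2$. ∎

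For each listed metric, the best $\alpha$ is found by linear programming. The running time is thus polynomial in $T$ and $d$, with a degree independent of the accuracy.

## 5 Lower Bounds

We now show that both regimes of Theorem 4 are real. We build series of length $\exp(k^2\,\mathrm{polylog}\,k)$ whose alignments can imitate any rotation of $\mathbb R^k$. There are $\exp(ck^2)$ well-separated rotations, enough to encode $ck^2$ labels. A test written into the fine structure of the series then rewards only the rotations that encode the right label.

A **schedule** is a list of finite sets $\Omega_1,\dots,\Omega_\Lambda$, called stages. Each is declared a *coin* or a *shift*, and a shift stage is a cyclic group $\mathbb Z_p$. We write $\Omega=\prod_\ell\Omega_\ell$ and call $\Lambda+\log|\Omega|$ the *size* of the schedule.

Given an integer $H\ge4$, a schedule cuts time recursively into equal blocks, down to single instants:

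- A coin stage cuts each block into $|\Omega_\ell|$ sub-blocks, labeled by $\Omega_\ell$ in a fixed order.
- A shift stage $\mathbb Z_p$ cuts each block into $Hp$ sub-blocks, labeled cyclically $0,1,\dots,p-1,0,\dots$

There are $T\le|\Omega|H^\Lambda$ instants. Each instant $i$ receives a string of digits $\omega(i)\in\Omega$, and all strings occur equally often. A map from $\Omega$ to unit vectors therefore defines a time series. By monotonicity,

$$\text{an alignment of two such series meets fewer than }2T/h\text{ pairs of blocks of length }h. \tag{3}$$

A **strategy** is a map $\omega\mapsto\omega'$ of $\Omega$ to itself. It keeps the coin digits, and at each shift stage it has the form $\omega'_\ell=\omega_\ell+u_\ell(\omega_1,\dots,\omega_{\ell-1})$. In expectations, $\omega$ is uniform.

**Lemma 6 (Strategies give alignments).** For every strategy there is an alignment $Y$ of slope at most $2$ such that, for all $F:\Omega^2\to[-1,1]$,
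$$\frac1T\sum_{(i,j)\in Y}F(\omega(i),\omega(j))\ge\mathbb E\,F(\omega,\omega')-\frac{7\Lambda}H .$$

**Lemma 7 (Rotations).** Fix $\eta\in(0,1)$. For every $k\ge2$ there are a schedule $\Omega^\circ$ of size $O_\eta(k^2\log k)$ and a map $g:\Omega^\circ\to SO(k)$ with the following property. For every $U\in SO(k)$, some strategy satisfies
$$\mathbb E\,\|g(\omega)^\top U g(\omega')-I\|_{\mathcal F}\le\eta^2\sqrt k .$$

**Lemma 8 (Tests).** For every $\eta\in(0,1)$ there are $\theta\in(0,1]$ and $d_1\in\mathbb N$ with the following property. Let $\Phi:\mathcal U\times\mathcal V\to\{0,1\}$ be arbitrary, with $|\mathcal U|\le2^\nu$ and $\nu\ge2$. There are a schedule $\Omega^*$ of size $O_\eta(\nu\log\nu)$ and maps $\varphi_x,\psi_y$ from $\Omega^*$ to unit vectors of $\mathbb R^{d_1}$, for $x\in\mathcal U$ and $y\in\mathcal V$, such that:

1. $|\langle\varphi_x(\omega),\psi_y(\omega')\rangle|\le\theta$ for all $\omega,\omega'$.
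2. If $\Phi(x,y)=1$, some strategy makes this inner product equal to $\theta$ for every $\omega$.
3. If $\Phi(x,y)=0$, then for every $H$, every alignment $Y$ of the two series, of common length $T^*$, satisfies
$$\sum_{(i,j)\in Y}|\langle\varphi_x(\omega(i)),\psi_y(\omega(j))\rangle|\le\eta\theta T^*.$$

It is essential that $\theta$ and $d_1$ do not depend on $\Phi$ or $\nu$. We now combine the three lemmas.

**Theorem 9 (Shattering).** There are constants $c_1,C_1,k_0>0$ such that the following holds for all integers $k\ge k_0$ and $r\ge1$, and all $s\in[2,\infty]$. There are two landmarks $B_+,B_-$ and at least $c_1rk^2$ series $A_i$, all of length at most $\exp(C_1k^2\log^3k)$, such that every labeling $\sigma$ has a metric $M$ with $\|M\|_{\mathcal F}=1$ and

$$\sigma_i\,\frac{K_M(A_i,B_+)-K_M(A_i,B_-)}2\ge\frac{c_1}{\sqrt{kr}}\qquad\text{for all }i .$$

*Proof.* Put $\eta=1/100$, assume $k\ge2/\eta^2$, and begin with $r=1$.

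*Encoding the labels.* Under Haar measure on $SO(k)$, a function that is $\lambda$-Lipschitz for the Frobenius norm deviates from its mean by more than $t$ with probability at most $2\exp(-ckt^2/\lambda^2)$ [16, Chapter 5]. The trace has mean zero and is $\sqrt k$-Lipschitz. For $k$ large, a union bound therefore gives $N\ge ck^2$ and rotations $U_\sigma$, $\sigma\in\{\pm1\}^N$, with

$$|\operatorname{Tr}(U_\tau U_\sigma^\top)|\le\eta k\qquad(\tau\ne\sigma). \tag{4}$$

*The series.* Let $\omega,\omega'$ range over $\Omega^\circ$, and $v,v'$ over $\{\pm k^{-1/2}\}^k$. For $i\in[N]$ and $l=\pm1$, set $\Phi((i,\omega,v),(l,\omega',v'))=1$ exactly when

$$v=v'\quad\text{and}\quad|\operatorname{Tr}(g(\omega)^\top U_\tau\, g(\omega'))|\le2\eta k\ \text{ for every }\tau\text{ with }\tau_i\ne l .$$

Apply Lemma 8 to $\Phi$, with $\nu=O(k^2\log k)$. The full schedule consists of $\Omega^\circ$, then one coin stage for $v$, then $\Omega^*$. Define

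$$A_i(\omega,v,\omega^*)=g(\omega)v\otimes\varphi_{(i,\omega,v)}(\omega^*),\qquad B_l(\omega,v,\omega^*)=g(\omega)v\otimes\psi_{(l,\omega,v)}(\omega^*).$$

The schedule has size $O(k^2\log^2k)$. With $H=\lceil7\Lambda/(\eta\theta)\rceil$, we get $\log T=O(k^2\log^3k)$.

Fix $\sigma$, and let $\tilde M=U_\sigma\otimes I_{d_1}$ and $W=g(\omega)^\top U_\sigma g(\omega')$. Under $\tilde M$, a cell has score $(v^\top Wv')\langle\varphi,\psi\rangle$, of absolute value at most $\theta$.

*The case $l=\sigma_i$.* Follow the strategy of Lemma 7 for $U_\sigma$. If $\Phi=1$, continue with the strategy of Lemma 8. Otherwise use no further shifts.

By Markov's inequality, $\|W-I\|_{\mathcal F}\le\eta\sqrt k$ with probability at least $1-\eta$. On this event, (4) and the Cauchy–Schwarz inequality give, for $\tau\ne\sigma$,

$$|\operatorname{Tr}(g(\omega)^\top U_\tau g(\omega'))|=|\operatorname{Tr}(g(\omega)^\top U_\tau U_\sigma^\top g(\omega)\,W)|\le2\eta k .$$

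Thus $\Phi=1$ for every $v$, and the score averaged over $v$ is $\theta\operatorname{Tr}W/k\ge(1-\eta)\theta$. The overall expected score is at least $(1-3\eta)\theta$. Lemma 6 gives an alignment of slope at most $2$ and total score at least $(1-4\eta)\theta T$. Hence
$$K_{\tilde M}(A_i,B_l)\ge0.48\,\theta .$$

*The case $l\ne\sigma_i$.* Take any alignment, and consider the pairs of blocks of length $T^*$ that it meets. Its part inside such a pair extends to an alignment of that pair. By (3) and Lemma 8, the pairs with $\Phi=0$ contribute at most $2\eta\theta T$ in total.

A pair with $\Phi=1$ has $v=v'$ and $|\operatorname{Tr}W|\le2\eta k$. It contributes at most $2T^*\theta\,|v^\top Wv|$. For uniform $v$, the variable $v^\top Wv$ has mean $\operatorname{Tr}W/k$ and variance at most $2/k$, so $\mathbb E_v|v^\top Wv|\le3\eta$.

By (3), the alignment meets fewer than $2T/(2^kT^*)$ pairs of blocks of length $2^kT^*$. In each of them $W$ is fixed, and each $v$ gives at most one pair with $\Phi=1$. These pairs therefore contribute at most $12\eta\theta T$. Since $|Y|\ge T$,
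$$K_{\tilde M}(A_i,B_l)\le0.14\,\theta .$$

The metric $M_\sigma=\tilde M/\sqrt{kd_1}$ has norm $1$ and margin at least $\theta/(6\sqrt{kd_1})$.

*General $r$.* Make $r$ copies of each $A_i$, replacing a frame $a$ by $e_t\otimes a$ in copy $t$. Replace each landmark frame $b$ by $e_1\otimes b$. For labelings $\sigma^1,\dots,\sigma^r$ of the copies, take
$$M=r^{-1/2}\sum_te_te_1^\top\otimes M_{\sigma^t}.$$
Its norm is $1$, and the margin is divided by $\sqrt r$. ∎

We can now state the main result.

**Theorem 10 (Sample complexity).** Let $2\le s<\infty$. For all $\rho$ and $T$ larger than an absolute constant,

$$c\,\rho^2\min\Big\{\frac{\sqrt{\log T}}{(\log\log T)^{3/2}},\ \rho^2\Big\}\ \le\ \mathfrak m_s(\rho,T)\ \le\ C_s\,\rho^2\min\big\{\sqrt{\log T}\,\log^2\rho,\ \rho^2\big\},$$

where $C_s$ depends only on $s$. Moreover, $c\rho^4\le\mathfrak m_s(\rho,\infty)\le Cs^2\rho^4$.

*Proof.* For the upper bounds, output a metric of norm at most $\rho\gamma$ and zero empirical risk. The hinge loss dominates the classification error, so it suffices to make the bound of Theorem 4 at most $1/10$ with $\delta=1/10$. This holds for $m\ge Cs^2\rho^4$. When $\sqrt{\log T}\le\rho^2$, it also holds for $m=\lceil C_s\rho^2\sqrt{\log T}\log^2\rho\rceil$.

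For the lower bounds, let $k$ be the largest integer with $k\le c_1^2\rho^2$ and $C_1k^2\log^3k\le\log T$. Put $r=\lfloor c_1^2\rho^2/k\rfloor$. Theorem 9 gives $N\ge c\rho^2k$ series on which every labeling is admissible in Definition 1, with $\alpha=(\frac12,-\frac12)$. Take the uniform distribution on these series and a uniformly random labeling. With at most $N/2$ examples, at least half of the labels remain independent fair signs. Every learner then has expected error at least $1/4$ for some labeling. ∎

The two sides differ by at most a power of $\log\rho$, and they agree up to constants once $\log T\ge\rho^4\log^3\rho$. In particular, $m^{-1/4}$ cannot be replaced by $o(m^{-1/4})$ in Theorem 4. The slope constraint cannot be removed either.

**Proposition 11 (Unconstrained warping).** For $\rho\ge4$ and $2\le T<\infty$,
$$c\rho^2\log T\le\mathfrak m_\infty(\rho,T)\le C\rho^2\log T\,\log^2(\rho\log T).$$

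*Proof.* For the upper bound, use (2) in place of Lemma 2 in the proof of Theorem 4.

For the lower bound, put $N=\lfloor\log_2T\rfloor$ and take orthonormal vectors $e_\tau$, $\tau\in\{\pm1\}^N$. For $i\in[N]$, let $A_i$ list the frames $\tau_ie_\tau$. Let $B_\pm$ consist of $2^N$ copies of a unit vector $\pm b$. Given $\sigma$, take $M=e_\sigma b^\top$. Matching the frame $\sigma_ie_\sigma$ with the whole landmark gives $K_M(A_i,B_{\sigma_i})\ge1/2$, while $K_M(A_i,B_{-\sigma_i})\le0$. Take $\lfloor\rho^2/16\rfloor$ copies as in Theorem 9, and conclude as in Theorem 10. ∎

## 6 Conclusion and Perspectives

We have determined, up to logarithmic factors in $\rho$, the number of examples needed to learn a DTW similarity whose alignments depend on the metric. With a bounded slope, $\Theta(\rho^4)$ examples are necessary and sufficient for series of arbitrary length and dimension. At moderate lengths, the cost over a frozen alignment is only about $\sqrt{\log T}$.

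Several questions remain. We have not closed the logarithmic gap in the first regime, nor found the optimal dependence on $s$. The search in Corollary 5 is exponential in the accuracy parameters. Finally, our hard instances are highly structured, and natural assumptions on the series may restore the rate $m^{-1/2}$ at all lengths.

## A Proofs of Lemmas

This appendix proves Lemmas 2, 3, 6, 7 and 8. Two auxiliary lemmas, labeled by letters, precede the last proof.

### Proof of Lemma 2

We descend through dyadic pieces of the alignment and remove a direction as soon as it carries a fraction $1/k$ of the local energy. About $k$ directions are removed along a typical branch. What remains is spread out, which divides the cost of the union bound by $k$. The total is of order $k+(\log T)/k$.

Let $L$ be the least integer with $2^L\ge t_A+t_B$, and put $k=\lceil\sqrt L\rceil$. Every $Y\in\mathcal Y_s$ satisfies $|Y|\le2^L\le4|Y|$. Steps 1 and 2 depend on $Y$ but not on $G$.

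*Step 1: pieces.* Number the cells of $Y$ in order. Each dyadic interval of $[2^L]$ defines a *piece* $v$, made of the cells whose numbers lie in it. Let $h_v$ be the length of that interval. The pieces form a complete binary tree, and $\hat v$ denotes the parent of $v$. Empty pieces are omitted from all sums.

Let $I_v$ be the interval of indices of $A$ used by $v$. Cut $[t_A]$ into consecutive segments of $\lceil h_v/k\rceil$ indices, the last possibly shorter. Let $I_v^-$ be the union of the segments contained in $I_v$, and $I_v^+$ the union of those meeting it. These sets differ by at most two segments, and they coincide if $h_v\le k$. Therefore

$$|I_v^+\setminus I_v^-|\le4h_v/k,\qquad|I_v^+|\le5h_v. \tag{5}$$

Define $J_v$ and $J_v^\pm$ in the same way for $B$.

*Step 2: projections.* Write $S(I)=\sum_{i\in I}a_ia_i^\top$. We define orthogonal projections from the root down, taking $Q_{\hat v}$ to be the identity at the root. Let $P_v$ be the spectral projection of $Q_{\hat v}S(I_v^-)Q_{\hat v}$ for the eigenvalues above $h_v/k$. At a leaf, use all positive eigenvalues instead. Put $Q_v=Q_{\hat v}-P_v$. Define $P'_v,Q'_v$ likewise for $B$, and let $r_v=\operatorname{rank}P_v+\operatorname{rank}P'_v$.

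Along a branch, the $P_v$ are mutually orthogonal. Hence

$$\sum_v\sum_{(i,j)\in v}\big(\|P_va_i\|^2+\|P'_vb_j\|^2\big)\le2|Y|. \tag{6}$$

If $v$ is not a leaf, then
$$\frac{h_v}k\operatorname{rank}P_v\le\operatorname{Tr}(P_vS(I_v^-))\le\sum_{(i,j)\in v}\|P_va_i\|^2,$$
and similarly for $P'_v$. A leaf has $r_v\le2$. By (6),

$$\sum_vh_vr_v\le2(k+1)|Y|. \tag{7}$$

Let $v$ be a piece other than the root. By construction, $\|Q_{\hat v}S(I_{\hat v}^-)Q_{\hat v}\|\le2h_v/k$. By (5), applied to $v$ and $\hat v$, the set $I_v^+$ has at most $12h_v/k$ elements outside $I_{\hat v}^-$. Thus

$$\|Q_vS(I_v^+)Q_v\|\le\|Q_{\hat v}S(I_v^+)Q_{\hat v}\|\le14h_v/k, \tag{8}$$

and likewise for $B$.

*Step 3: decomposition of the score.* We have
$$Q_{\hat v}GQ'_{\hat v}-Q_vGQ'_v=P_vGQ'_{\hat v}+Q_vGP'_v .$$
At the leaf containing $(i,j)$, we have $Q_va_i=0$. Telescoping gives

$$a_i^\top Gb_j=\sum_{v\ni(i,j)}\big(a_i^\top P_vGQ'_{\hat v}b_j+a_i^\top Q_vGP'_vb_j\big).$$

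Define

$$\chi_v=\frac1{h_v}\sum_{j\in J_v^+}\|P_vGQ'_{\hat v}b_j\|^2+\frac1{h_v}\sum_{i\in I_v^+}\|P'_vG^\top Q_va_i\|^2 .$$

Each frame occurs in at most $s$ cells. The Cauchy–Schwarz inequality and (6) therefore give

$$\Big(\sum_{(i,j)\in Y}a_i^\top Gb_j\Big)^2\le2|Y|\,s\sum_vh_v\chi_v. \tag{9}$$

*Step 4: one branch.* Fix $Y$ and a branch from the root to a leaf. Along this branch, the maps $G\mapsto P_vGQ'_{\hat v}$ and $G\mapsto Q_vGP'_v$ are orthogonal projections onto mutually orthogonal spaces of matrices. Their values are thus independent.

For $v$ other than the root, the first term of $\chi_v$ is a sum of $\operatorname{rank}P_v$ independent variables of the form $\sum_t\lambda_tg_t^2$, with $g_t$ independent standard Gaussians. By (8) and (5), we have $0\le\lambda_t\le14/k$ and $\sum_t\lambda_t\le5$. The second term has the same form, with $\operatorname{rank}P'_v$ variables.

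Put $\beta=k/56$. Then $2\beta\lambda_t\le1/2$, so
$$\mathbb Ee^{\beta\lambda_tg_t^2}=(1-2\beta\lambda_t)^{-1/2}\le e^{2\beta\lambda_t}.$$
It follows that $\mathbb Ee^{\beta\chi_v}\le e^{10\beta r_v}$.

Call a piece *active* if it is not the root and $r_v\ge1$. Let $D=\sum(\chi_v-66r_v)$, summed over the active pieces of the branch. The other non-root pieces have $\chi_v=0$. If the branch has $q$ active pieces, independence gives

$$\mathbb Ee^{\beta D}\le e^{-kq}. \tag{10}$$

*Step 5: all branches of all alignments.* The root projections do not depend on $Y$, and the other inactive pieces leave $Q,Q'$ unchanged. So $D$, as a function of $G$, is determined by a *record*: the depths of the active pieces, together with their sets $I_v^\pm,J_v^\pm$.

The nonempty pieces of a branch share a cell $(i,j)$. Given this cell and the depth of $v$, each of the four endpoints of $I_v,J_v$ lies in one of at most $k+1$ segments. One more bit tells whether it is the corresponding endpoint of its segment. This leaves at most $(2k+2)^4$ choices for $I_v^\pm,J_v^\pm$.

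Let $D^*\ge0$ be the maximum of $D$ over all records, including the empty one. By (10),

$$\mathbb Ee^{\beta D^*}\le t_At_B\big(1+(2k+2)^4e^{-k}\big)^L\le e^{CL}.$$

Jensen's inequality gives $\mathbb ED^*\le CL/k$.

A piece $v$ lies on $h_v$ of the $2^L$ branches. Using (7), we obtain for every $Y$

$$\sum_vh_v\chi_v\le2^L(\chi_{\rm root}+D^*)+132(k+1)|Y| .$$

The variable $\chi_{\rm root}$ does not depend on $Y$, and $\mathbb E\chi_{\rm root}\le r_{\rm root}\le2k$. Substituting in (9) gives
$$\mathbb E\|G\|_{A,B}^2\le Cs(k+L/k)\le Cs\sqrt{\log T}.\qquad∎$$

### Proof of Lemma 3

We have $|a_i^\top Mb_j|\le\|PMb_j\|+\|M^\top(I-P)a_i\|$. Average over $Y$, and bound each mean by the corresponding quadratic mean. Each frame occurs at most $s$ times, and $|Y|\ge\max(t_A,t_B)$. This gives the first term of the lemma, plus

$$\Big(\frac s{t_A}\operatorname{Tr}\big(M^\top(I-P)S(I-P)M\big)\Big)^{1/2},\qquad S=\sum_ia_ia_i^\top .$$

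Since $\operatorname{Tr}S=t_A$, we have $\|(I-P)S(I-P)\|\le t_A/k$, which proves the claim. ∎

### Proof of Lemma 6

We pair blocks recursively, starting with the two whole series. The digit prefixes of paired blocks will correspond under the strategy. At a coin stage, pair the sub-blocks with equal labels.

At a shift stage $\mathbb Z_p$, let $u\in\{0,\dots,p-1\}$ be the prescribed shift, and proceed as follows:

- Align the first $u$ sub-blocks of the first series with the first $2u$ of the second, matching each frame with two consecutive frames.
- Pair sub-block $x$ with sub-block $x+u$, for $u<x\le Hp-2u$.
- Align the last $2u$ sub-blocks with the last $u$, two frames to one.

After the last stage, the paired instants $(i,j)$ complete an alignment of slope at most $2$, and they satisfy $\omega(j)=\omega(i)'$. Each stage leaves at most $3T/H$ instants of the first series unpaired, and covers them with at most $4T/H$ cells. The result follows because $\omega(i)$ is uniform when $i$ is uniform. ∎

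### Proof of Lemma 7

The schedule has $t$ rounds. In each round, a coin selects a pair $e=\{a,b\}$ of coordinates. A shift stage $\mathbb Z_p$ then selects an angle $\vartheta$ among the multiples of $2\pi/p$. Let $R_e(\vartheta)$ be the rotation by $\vartheta$ in the plane $e$. Starting from $I$, each round updates $g\leftarrow gR_e(\vartheta)$. This defines $g(\omega)$.

*One step.* For $W\in SO(k)$, put $D(W)=\|W-I\|_{\mathcal F}^2=2(k-\operatorname{Tr}W)$. With $\lambda=W_{aa}+W_{bb}$ and $\mu=W_{ab}-W_{ba}$,

$$\operatorname{Tr}(WR_e(u))-\operatorname{Tr}W=\lambda\cos u+\mu\sin u-\lambda .$$

Here $\sqrt{\lambda^2+\mu^2}\le2$, because $\lambda\cos u+\mu\sin u$ is a sum of two entries of an orthogonal matrix. The best real angle thus gains $\sqrt{\lambda^2+\mu^2}-\lambda\ge\mu^2/4$. The best multiple $u$ of $2\pi/p$ gains at least $\max\{0,\ \mu^2/4-10/p^2\}$.

Suppose $D(W)\le1$. Each eigenvalue $z$ of $W$ then satisfies $|z+1|^2\ge3$, so $|z-\bar z|^2\ge3|z-1|^2$. Hence $\|W-W^\top\|_{\mathcal F}^2\ge3D(W)$, and the average of $\mu^2$ over $e$ is at least $3D(W)/k^2$. The best $u$ therefore never increases $D$, and

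$$\mathbb E_e\,D(WR_e(u))\le(1-k^{-2})D(W)+20/p^2 . \tag{11}$$

*The strategy.* Put $J=\lceil\pi\sqrt k\rceil\le5\sqrt k$. Dividing the rotation angles of $U$ by $J$ gives $V\in SO(k)$ with $V^J=U$ and $D(V)\le1$. Maintain matrices $g_0,\dots,g_J$, initially equal to $I$, and let $W_j=g_{j-1}^\top Vg_j$.

After seeing $e$, let $u_j$ be the best angle for $W_j$, and use the shift $u_1+\dots+u_J$. It does not depend on the current angle $\vartheta$, so this is a strategy. Then update

$$g_j\leftarrow g_jR_e(\vartheta+u_1+\dots+u_j)\qquad(0\le j\le J).$$

The new $W_j$ is conjugate to $W_jR_e(u_j)$. Thus $D(W_j)\le1$ throughout, and after $t$ rounds (11) gives
$$\mathbb ED(W_j)\le e^{-t/k^2}+20k^2/p^2 .$$
This is at most $\eta^4/25$ for suitable $t=O_\eta(k^2)$ and $p=O_\eta(k)$.

At the end, $g_0=g(\omega)$ and $g_J=g(\omega')$, so $W_1\cdots W_J=g(\omega)^\top Ug(\omega')$. Since the $W_j$ are orthogonal,
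$$\mathbb E\|W_1\cdots W_J-I\|_{\mathcal F}\le\sum_j\mathbb E\|W_j-I\|_{\mathcal F}\le J\eta^2/5\le\eta^2\sqrt k.\qquad∎$$

### Auxiliary lemmas

An arbitrary alignment need not come from a strategy. Lemma A shows that it cannot concentrate on rare coin values. Lemma B will make cells with unequal coins almost worthless.

**Lemma A.** Let $\ell$ be a coin stage. For each pair of prefixes of length $\ell-1$, mark at most a fraction $\beta$ of $\Omega_\ell$. Then any alignment has at most $4\beta T$ cells whose two $\ell$-th digits are equal and marked for their prefixes.

*Proof.* Let $h$ be the block length before stage $\ell$. By (3), the alignment meets fewer than $2T/h$ pairs of such blocks. In each pair, the cells in question lie in at most $\beta|\Omega_\ell|$ squares of side $h/|\Omega_\ell|$. Each square contains fewer than $2h/|\Omega_\ell|$ cells of the alignment. ∎

**Lemma B.** For every $\eta\in(0,1)$ there is $d_0$ with the following property. Let $\mathcal K$ be a nonempty finite set, and put $h=\lceil\log_2|\mathcal K|\rceil+1$. There are unit vectors $\xi_{\kappa,i}\in\mathbb R^{d_0}$, for $\kappa\in\mathcal K$ and $i\in[h]$, such that for all $\kappa,\kappa'$ and every alignment $Y$ in $[h]^2$,

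$$\sum_{(i,j)\in Y:\ (\kappa,i)\ne(\kappa',j)}|\langle\xi_{\kappa,i},\xi_{\kappa',j}\rangle|\le\eta h/4 .$$

*Proof.* Choose the vectors independently and uniformly on the sphere, and fix a total order on $\mathcal K\times[h]$. Fix $\kappa,\kappa',Y$, and view each cell of the sum as an edge between $(\kappa,i)$ and $(\kappa',j)$.

A cell of $Y$ that is not the first in its row is the first in its column. Split the edges into four classes, according to whether the cell is first in its row and whether $(\kappa,i)<(\kappa',j)$. Within a class, either each vertex has at most one edge to a larger vertex, or each has at most one edge to a smaller vertex. Each class is therefore a forest, with at most $h$ edges.

By rotation invariance, the inner products along the edges of a forest are independent. Each such product $X$ satisfies $\mathbb Ee^{\lambda|X|}\le2e^{\lambda^2/(2d_0)}$. The sum over a class thus exceeds $\eta h/16$ with probability at most $2^h\exp(-d_0\eta^2h/512)$. There are at most $4|\mathcal K|^29^h\le36^h$ classes to consider, so $d_0=\lceil C/\eta^2\rceil$ suffices. ∎

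### Proof of Lemma 8

Let $\mathbb F$ be a field of characteristic $2$ with $p\ge32/\eta$ elements, where $p$ depends only on $\eta$. Put $\theta=p^{-1/2}$. Let $\mathbb L$ be the extension of $\mathbb F$ of least degree $b$ such that $|\mathbb L|\ge\nu p$. Then $b=O(\log\nu)$.

Each series computes a state from its own input and its own digits. The first starts from $(\mathbf x,z)$, where $\mathbf x\in\mathbb L^{2^\nu}$ is the indicator vector of $x$ and $z=1$. The second starts from $(\mathbf y,z')$, where $\mathbf y$ is the column $\Phi(\cdot,y)$ padded with zeros and $z'=0$. The *discrepancy* of two states is

$$\Delta=\mathbf x\cdot\mathbf y+z+z' .$$

Initially, $\Delta=0$ exactly when $\Phi(x,y)=1$. To *read* an element of a vector space over $\mathbb F_2$ means to use one shift stage $\mathbb Z_2$ for each coordinate in a fixed basis. A strategy can thus prescribe the sum of the elements read by the two series, as any function of the earlier digits.

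*Folding rounds.* In each of $\nu$ rounds, the first series reads $w_0,w_2\in\mathbb L$ and the second reads $w'_0,w'_2$. A coin stage then gives them $r$ and $r'$ in $\mathbb L$. Splitting the vectors into halves, they update

$$\mathbf x\leftarrow\mathbf x_0+r\mathbf x_1,\qquad z\leftarrow w_0+rz+r^2w_2,$$
$$\mathbf y\leftarrow r'\mathbf y_0+\mathbf y_1,\qquad z'\leftarrow w'_0+r'z'+r'^2w'_2 .$$

If $r=r'$, the new discrepancy is

$$(\mathbf x_0\cdot\mathbf y_1+w_0+w'_0)+r\Delta+r^2(\mathbf x_1\cdot\mathbf y_0+w_2+w'_2).$$

If $\Delta=0$, a strategy can cancel both brackets and keep the discrepancy at zero. If $\Delta\ne0$, this polynomial is nonzero whatever was read, so it vanishes for at most two values of $r$.

*Reduction to the small field.* Now $\mathbf x,\mathbf y\in\mathbb L$, which we identify with $\mathbb F^b$. Let $\mu:\mathbb F^{b\times b}\to\mathbb L$ be the $\mathbb F$-linear map that sends each outer product $\mathbf x\mathbf y^\top$ to the product of $\mathbf x$ and $\mathbf y$ in $\mathbb L$. Fix a linear right inverse $\iota$ of $\mu$.

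The two series read $Z$ and $Z'$ in $\ker\mu$. A coin stage gives $(r_1,r_2)\in\mathbb F^b\times\mathbb F^b$ to the first and $(r'_1,r'_2)$ to the second. They update

$$\mathbf x\leftarrow r_1^\top\mathbf x,\qquad z\leftarrow r_1^\top(\iota z+Z)r_2,$$
$$\mathbf y\leftarrow\mathbf y^\top r'_2,\qquad z'\leftarrow r_1'^\top(\iota z'+Z')r'_2 .$$

If the coins agree, the new discrepancy is $r_1^\top Er_2$, where
$$E=\mathbf x\mathbf y^\top+\iota(z+z')+Z+Z',\qquad\mu(E)=\Delta .$$
If $\Delta=0$, a strategy can choose $Z+Z'$ so that $E=0$. If $\Delta\ne0$, then $E\ne0$, and $r_1^\top Er_2$ vanishes for at most a fraction $2/p$ of the coins.

*The frames.* Let $\mathcal K$ be the set of strings of all coin digits so far. Add a last coin stage $[h]$, with $h$ as in Lemma B. The coin digits of the two series select vectors $\xi$ and $\xi'$ from that lemma. Using the standard basis of $\mathbb R^{\mathbb F\times\mathbb F}$, define

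$$\varphi_x(\omega)=e_{(\mathbf x,z)}\otimes\xi,\qquad\psi_y(\omega')=\theta\sum_{a\in\mathbb F}e_{(a,\,a\mathbf y+z')}\otimes\xi' .$$

These are unit vectors in dimension $d_1=p^2d_0$. Their inner product is $\theta\langle\xi,\xi'\rangle$ if the final discrepancy is zero, and $0$ otherwise. This proves properties 1 and 2. The schedule has size $O_\eta(\nu b+b^2)=O_\eta(\nu\log\nu)$.

For property 3, suppose that $\Phi(x,y)=0$, and take any alignment. By (3) and Lemma B, the cells in which some coin digits differ contribute at most $\eta\theta T^*/2$.

In any other cell with a nonzero contribution, some round turns a nonzero discrepancy into zero. For each round and each pair of prefixes, mark the common coin values that do this. By Lemma A, the number of such cells is at most

$$4T^*\Big(\frac{2\nu}{|\mathbb L|}+\frac2p\Big)\le\frac{16T^*}p\le\frac{\eta T^*}2 .$$

Each contributes at most $\theta$, which completes the proof. ∎

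## References

[1] S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory*, 2009.

[2] A. Abboud and A. Backurs. Towards hardness of approximation for polynomial time problems. *ITCS*, 2017.

[3] A. Abboud and A. Rubinstein. Fast and deterministic constant factor approximation algorithms for LCS imply new circuit lower bounds. *ITCS*, 2018.

[4] A. Andoni and R. Krauthgamer. The computational hardness of estimating edit distance. *SIAM J. Comput.*, 2010.

[5] M.-F. Balcan, A. Blum, and N. Srebro. Improved guarantees for learning via similarity functions. *COLT*, 2008.

[6] M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, and E. Vitercik. How much data is sufficient to learn high-performing algorithms? *STOC*, 2021.

[7] A. Bellet, A. Habrard, and M. Sebban. Similarity learning for provably accurate sparse linear classification. *ICML*, 2012.

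[8] D. Boneh, E. Boyle, H. Corrigan-Gibbs, N. Gilboa, and Y. Ishai. Zero-knowledge proofs on secret-shared data via fully linear PCPs. *CRYPTO*, 2019.

[9] J. Bootle, A. Cerulli, P. Chaidos, J. Groth, and C. Petit. Efficient zero-knowledge arguments for arithmetic circuits in the discrete log setting. *EUROCRYPT*, 2016.

[10] L. Chen, S. Goldwasser, K. Lyu, G. N. Rothblum, and A. Rubinstein. Fine-grained complexity meets IP = PSPACE. *SODA*, 2019.

[11] I. Cuculescu. Martingales on von Neumann algebras. *J. Multivariate Anal.*, 1971.

[12] D. Garreau, R. Lajugie, S. Arlot, and F. Bach. Metric learning for temporal sequence alignment. *NIPS*, 2014.

[13] F. Itakura. Minimum prediction residual principle applied to speech recognition. *IEEE Trans. Acoust. Speech Signal Process.*, 1975.

[14] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[15] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.

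[16] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[17] J. Mei, M. Liu, Y.-F. Wang, and H. Gao. Learning a Mahalanobis distance-based dynamic time warping measure for multivariate time series classification. *IEEE Trans. Cybern.*, 2016.

[18] W. Mustafa, Y. Lei, A. Ledent, and M. Kloft. Fine-grained generalization analysis of structured output prediction. *IJCAI*, 2021.

[19] M.-I. Nicolae, É. Gaussier, A. Habrard, and M. Sebban. Similarity learning for time series classification. arXiv:1610.04783, 2016.

[20] R. I. Oliveira. On the convergence to equilibrium of Kac's random walk on matrices. *Ann. Appl. Probab.*, 2009.

[21] S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *JMLR*, 2012.

[22] H. Sakoe and S. Chiba. Dynamic programming algorithm optimization for spoken word recognition. *IEEE Trans. Acoust. Speech Signal Process.*, 1978.

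[23] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.
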